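\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\opt}{\mathsf{OPT}_{\mathsf{lin}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\mar}{mar}
\DeclareMathOperator{\tr}{tr}
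\DeclareMathOperator{\diag}{diag}

\title{Provable Generalization of Neural Networks of Any Depth\\
under Adversarial Label Noise in the Feature Learning Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fully connected networks with leaky activations, scaled so that every layer can learn features, with all layers trained by noisy stochastic gradient descent (SGD) on the cross-entropy loss. At every fixed depth, we prove that they reach classification error $\tilde O(\sqrt{\opt})+\eps$ in polynomial time, where $\opt$ is the error of the best halfspace. The labels are arbitrary, and the inputs may follow any isotropic log-concave distribution. Outside the kernel regime, such a guarantee was known for one hidden layer. The initialization is arbitrary up to a small Gaussian perturbation, and the only regularizer is a penalty that vanishes on a ball of freely chosen radius. The width must exceed a polynomial in this radius and $1/\eps$. The result comes from a property of the loss surface: at every point of the ball, either the Hessian has a quantitatively negative eigenvalue, or the network competes with every linear classifier of its input and of each hidden layer below the last. This holds for any number of classes and needs no skip connections.
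\end{abstract}

\section{Introduction}

The least one might ask of a deep network trained by SGD is that it classify about as well as a linear model. Is this true when the labels are noisy and training moves the hidden representations far from where they started? Each nonlinear layer can destroy linear structure in its input, and each can scramble the signal sent back to the layers below. What keeps training from stalling at a network that is worse than a halfspace?

For a distribution $\calD$ on $\R^d\times\{\pm1\}$, write
\begin{equation}\label{eq:opt}
\opt:=\min_{\|v\|=1}\P_{(x,y)\sim\calD}\big(y\ip vx\le 0\big).
\end{equation}
\citet{frei2021width} proved that SGD on a leaky ReLU network with one hidden layer reaches error $\tilde O(\sqrt{\opt})$ from any initialization, with no assumption on the labels. They left more general architectures open. Their proof exhibits one direction in parameter space that correlates with the gradient of the network wherever the weights are. With more layers no such direction exists, since there are networks whose gradient vanishes on every input.

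In this paper we prove a guarantee of the same form at every depth, for sufficiently wide networks trained by a lightly perturbed form of SGD. We work in the maximal update parameterization ($\mu$P) of \citet{yang2021feature}, in which the features of every layer can change by order one however wide the network is. We make no assumption on the activation patterns that arise during training. To our knowledge, this is the first polynomial-time agnostic learning guarantee for deep networks in this regime.

The result can be read in two ways. As a statement about label noise, it says that a deep network still generalizes after an adversary has flipped a small fraction of the labels of linearly separable data. As a statement about optimization, it says that the upper layers of a wide network cannot get stuck while discarding information that is linearly available below them. If a linear classifier on the input, or a linear probe of an intermediate layer \citep{alain2016}, has a much better margin distribution than the network's error reflects, then the loss has a direction of negative curvature, and noisy SGD follows it. This extends to deep networks the theoretical support that \citet{frei2021width} gave for the observations of \citet{nakkiran2019}.

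\subsection{Related Work}

Most generalization guarantees for deep networks trained by gradient methods rely on the neural tangent kernel (NTK) \citep{jacot2018,cao2019,chen2021}. They apply while the network is close to its linearization at initialization \citep{chizat2019}. Mean field limits of multilayer networks allow large movement, but give qualitative guarantees \citep{nguyen2020}. For $\mu$P, \citet{chen2025} showed that at infinite width the features of a finite training set stay linearly independent, so that if the weights stop changing at a finite time, they are globally optimal. Their result does not bound the training time, the width or the test error. \citet{lauditi2026} describe trained $\mu$P weight matrices as a random bulk together with a few outliers. Our proof uses a worst-case form of this picture.

A second line of work compares critical points with linear predictors. For deep linear networks, \citet{kawaguchi2016} showed that saddle points are strict when the product of the middle layers has full rank. \citet{shamir2018} showed that local minima of networks with one residual block are as good as linear predictors. \citet{yun2019} treated several blocks, assuming that the residual branches ignore some direction of the representation. We take from these papers the idea of finding negative curvature in a mixed block of the Hessian. In all of them, an exactly linear path connects the layers being perturbed. Our networks have no such path.

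For learning halfspaces with adversarial label noise under log-concave marginals, dedicated algorithms achieve error $O(\opt)+\eps$ \citep{awasthi2017,diakonikolas2020}; see \citet{diakonikolas2026} for the multiclass problem with Gaussian marginals. Logistic regression achieves $\tilde O(\sqrt{\opt})$ under anti-concentration \citep{frei2021soft}, and \citet{ji2022} showed that the square root is necessary for it under that assumption. Linear activations are a special case of our setting, so this is the natural rate to aim for.

\section{Problem Description and Results}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The parameters of a network are treated as one Euclidean vector. The entrywise product is $\odot$, and $z_+=\max(z,0)$, $z_-=\max(-z,0)$. An exponent $O(1)$ is an absolute constant, and $\tilde O$ hides logarithmic factors.

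\subsection{Problem Setup}
The network has $L\ge1$ hidden layers of width $m$ and $c\ge1$ outputs. Its parameters are $\theta=(W_1,\dots,W_L,A)\in\R^p$, where $W_1\in\R^{m\times d}$, $W_2,\dots,W_L\in\R^{m\times m}$ and $A\in\R^{c\times m}$. It computes
\begin{equation}\label{eq:net}
h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=m^{-1/2}\sigma(\sqrt m\,z_l),\qquad f_x(\theta)=Ah_L .
\end{equation}
This is an ordinary network with weights $\sqrt mW_1$, $W_l$ and $A/\sqrt m$. A single step size $\eta$ for $\theta$ gives these weights the step sizes $m\eta$, $\eta$ and $\eta/m$, which is $\mu$P. For the leaky ReLU the factors $\sqrt m$ cancel, and \eqref{eq:net} is the deep network in the experiments of \citet{frei2021width}. We first consider smoothed leaky activations, as in \citet{frei2022benign}, and treat the leaky ReLU itself in Theorem~\ref{thm:leaky}.

\begin{assumption}\label{ass:act}
The activation is $C^3$, with $\sigma(0)=0$, $0<\alpha\le\sigma'\le1$ and $|\sigma''|,|\sigma'''|\le H$.
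\end{assumption}

For $c=1$ the labels are $y\in\{\pm1\}$, the loss is $\ell(f,y)=\log(1+e^{-yf})$, and the margin of a score $u$ is $\mar(u,y)=yu$. For $c\ge2$ the labels are $y\in\{1,\dots,c\}$, the loss is $\ell(f,y)=\log\sum_ie^{f_i-f_y}$, and $\mar(u,y)=u_y-\max_{i\ne y}u_i$. In both cases $g:=1-e^{-\ell(f_x(\theta),y)}$ is the probability that the network assigns to the wrong labels. Define
\[
\calL(\theta):=\E\,\ell(f_x(\theta),y),\qquad \calE(\theta):=\E\,g,\qquad \err(\theta):=\P\big(\mar(f_x(\theta),y)\le0\big).
\]
Since $g\ge1/2$ on every mistake, $\err(\theta)\le2\calE(\theta)$.

To initialize, take any $(\bar W_1,\dots,\bar W_L,\bar A)$ and any $\tau>0$, and set
\[
W_1^{(0)}=\bar W_1,\qquad W_l^{(0)}=\bar W_l+\tau G_l\quad(2\le l\le L),\qquad A^{(0)}=\bar A,
\]
where the $G_l$ have independent $N(0,1/m)$ entries. The usual Gaussian initialization has $\bar W_l=0$ for $l\ge2$ and $\tau$ of order one. A slightly perturbed pretrained network is also allowed. We collect the scales of the problem in one number.

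\begin{assumption}\label{ass:B}
The number $B\ge2$ is at least each of $\alpha^{-1}$, $H$, $c$, $\tau$, $\tau^{-1}$, $\|\bar W_1\|_F$, $\|\bar A\|_F$ and $\|\bar W_l\|$ for $l\ge2$. The inputs satisfy $\E\ip vx^2\le B^2$ for all unit vectors $v$, and $\E\|x\|^4\le B_X^4$ for some $B_X\ge1$.
\end{assumption}

For isotropic inputs and the usual initialization, in which $\bar W_1$ and $\bar A$ have entries of variance $1/(md)$ and $1/m$, we may take $B$ independent of $m$ and $d$. Any larger $B$ is also admissible. Given $\eps\in(0,1)$, put
\begin{equation}\label{eq:params}
K:=7B,\qquad Q:=K^{2L+2},\qquad R:=Q^6\eps^{-2}.
\end{equation}
To keep the iterates bounded we use the convex $C^3$ penalty
\[
\Psi(\theta):=Q\sum_{l=1}^L\psi\bigg(\frac{\|W_l-W_l^{(0)}\|_F}{B}\bigg)+Q\,\psi\bigg(\frac{\|A-A^{(0)}\|_F}{R}\bigg),\qquad \psi(z):=(z^2-1)_+^4 .
\]
It is zero until some $W_l$ has moved a distance $B$, or $A$ has moved a distance $R$. Our analysis takes place on the larger region
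\[
\Omega:=\big\{\theta:\ \|W_l-W_l^{(0)}\|_F\le2B\text{ for all }l,\ \ \|A-A^{(0)}\|_F\le2R\big\}.
\]
Let $(x_t,y_t)$ be independent samples from $\calD$ and $\hat\calL_t(\theta):=\ell(f_{x_t}(\theta),y_t)$. For a noise level $\nu\in(0,1]$, the updates are
\begin{equation}\label{eq:sgd}
\theta^{(t+1)}=\theta^{(t)}-\eta\big(\nabla\hat\calL_t(\theta^{(t)})+\nabla\Psi(\theta^{(t)})+\zeta_t\big),\qquad \zeta_t\overset{\rm i.i.d.}{\sim}N(0,\nu^2I/p).
\end{equation}
The following definition describes the networks we wish to find.

\begin{definition}\label{def:comp}
The network $\theta$ is \emph{$\eps$-competitive} if the following holds for every $k\in\{1,\dots,L\}$, every linear classifier $V$ of $h_{k-1}$ with $c$ rows and $\|V\|_F\le1$, and every $\gamma>0$. With $\mu:=\mar(Vh_{k-1},y)$,
\begin{equation}\label{eq:comp}
2\calE(\theta)\le2\,\P(\mu<\gamma)+\gamma^{-1}\big(8\alpha^{-L}\,\E\mu_-+\eps\big).
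\end{equation}
\end{definition}
The case $k=1$ compares the network with linear classifiers of the input. The cases $k\ge2$ compare it with linear probes of the features it has learned.

\subsection{Main Results}

\begin{theorem}\label{thm:sgd}
Let Assumptions~\ref{ass:act} and~\ref{ass:B} hold, and let $m\ge R^2=B^{O(L)}\eps^{-4}$. There is an event of probability at least $1-Le^{-m/2}$ over the initialization, not depending on $\calD$, on which the following is true. For some $M=(mdB_X/\nu)^{O(1)}$, take any $\eta\le M^{-40}$, run \eqref{eq:sgd} for $T=\lfloor\eta^{-2}M^{-4}\rfloor$ steps, and draw $t^*$ uniformly from $\{0,\dots,T-1\}$. Then with probability at least $1-\eps$, the network $\theta^{(t^*)}$ lies in $\Omega$ and is $\eps$-competitive.
\end{theorem}

The reason is the following property of the loss surface, which holds whether or not the gradient is small.

\begin{theorem}\label{thm:landscape}
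In the setting of Theorem~\ref{thm:sgd} and on the same event, every $\theta\in\Omega$ that is not $\eps$-competitive satisfies
\[
\lambda_{\min}\big(\nabla^2\calL(\theta)\big)\le\lambda_{\min}\big(\nabla^2(\calL+\Psi)(\theta)\big)<-R^{-2}.
\]
\end{theorem}

Before specializing to particular distributions, we comment on the hypotheses. For given $B$, the required width depends neither on $d$ nor on the number of samples. The injected noise is very small: its sum over the whole run, $\eta\sum_t\zeta_t$, has expected squared norm at most $\nu^2M^{-4}$. It cannot be removed, because $W_1=0$, $A=0$ is an admissible initialization at which $\nabla_\theta f_x=0$ for all $x$. The tangent kernel is zero there, so Theorem~\ref{thm:sgd} has no explanation in terms of the NTK. Some condition on the width and on $\tau$ is also needed in Theorem~\ref{thm:landscape}. For $L\ge2$ the Hessian vanishes at $\theta=0$, and if $\bar W_l=0$ for $l\ge2$, this point belongs to $\Omega$ whenever $\tau\max_l\|G_l\|_F\le2B$.

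Now let $c=1$, and suppose the inputs are \emph{sub-exponential}: $\P(|\ip vx|\ge t)\le2e^{-t/C_x}$ for all unit $v$ and $t\geq 0$. The moment conditions in Assumption~\ref{ass:B} then hold for $B\ge2C_x$ and $B_X=O(1+C_x\sqrt d)$. Let $v^*$ attain \eqref{eq:opt}, and let $\phi(\gamma):=\P(|\ip{v^*}x|<\gamma)$ be its soft margin function \citep{frei2021soft}. For $\mu=y\ip{v^*}x$ we have $\P(\mu<\gamma)\le\opt+\phi(\gamma)$ and
\[
\E\mu_-\le\int_0^\infty\min\big(\opt,2e^{-t/C_x}\big)\,dt\le C_x\opt\log(6/\opt).
\]
Hence Theorem~\ref{thm:sgd} gives, for every $\gamma>0$,
\begin{equation}\label{eq:binary}
\E\err(\theta^{(t^*)})\le2\opt+2\phi(\gamma)+\gamma^{-1}\Big(8C_x\alpha^{-L}\opt\log\frac6{\opt}+\eps\Big)+\eps .
\end{equation}
Here and in the corollaries, the initialization is fixed in the event of Theorem~\ref{thm:sgd}.

\begin{corollary}[Hard margin distributions]\label{cor:hard}
Suppose the inputs are sub-exponential and $|\ip{v^*}x|\ge\gamma_0$ almost surely, where $\gamma_0\in(0,1]$. Then, with a constant depending only on $C_x$,
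\[
\E\err(\theta^{(t^*)})=O\Big(\gamma_0^{-1}\big(\alpha^{-L}\opt\log(6/\opt)+\eps\big)\Big).
\]
\end{corollary}
\begin{proof}
Take $\gamma=\gamma_0$ in \eqref{eq:binary}, so that $\phi(\gamma)=0$.
\end{proof}

\begin{corollary}[Distributions satisfying anti-concentration]\label{cor:anti}
Suppose the inputs are sub-exponential and $\ip vx$ has density at most $U$ for every unit $v$. If $c=1$, then with a constant depending only on $C_x$ and $U$,
\[
\E\err(\theta^{(t^*)})=O\Big(\sqrt{\alpha^{-L}\opt\log(6/\opt)+\eps}\Big).
\]
If $c\ge2$, let $V\in\R^{c\times d}$ have $\|V\|_F\le1$, rows at pairwise distance at least $\Delta>0$, and classification error $e_V$. The same bound holds with $e_V$ in place of $\opt$, and with a constant that also depends on $c$ and $\Delta$.
\end{corollary}
\begin{proof}
For $c=1$, use $\phi(\gamma)\le2U\gamma$ in \eqref{eq:binary} and let $\gamma$ be the square root in the statement. For $c\ge2$, a union bound over pairs of rows gives $\P(\mu<\gamma)\le e_V+c^2U\gamma/\Delta$ and $\P(\mu<-t)\le\min(e_V,c^2e^{-t/(2C_x)})$. Thus $\E\mu_-\le2C_xe_V\log(3c^2/e_V)$, and we make the corresponding choice of $\gamma$ in \eqref{eq:comp}.
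\end{proof}

For isotropic log-concave distributions, $C_x$ and $U$ are absolute constants. The online algorithm uses a number of samples that grows with the width. The next corollary shows that this is not needed for generalization: at fixed accuracy, $O(d)$ samples suffice at every admissible width.

\begin{corollary}[Multiple passes over a fixed sample]\label{cor:sample}
Let $c=1$, and suppose the inputs are sub-exponential with $\|x\|\le B$. There is $C=C(B,L,\eps)$, independent of $m$ and $d$, with the following property. If \eqref{eq:sgd} draws its examples uniformly from a fixed i.i.d.\ sample of size $n\ge Cd$, then \eqref{eq:binary} holds for the population error, with the last term $\eps$ replaced by $4\eps$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:sgd} to the empirical distribution, and let $\calE_n$ be the empirical version of $\calE$. For $V=v^{*\top}$, the empirical right side of \eqref{eq:comp} has the population right side as its mean. The failure event contributes at most $2\eps$. It therefore suffices to show $\E\sup_\Omega|\calE-\calE_n|\le\eps$.

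By \eqref{eq:norms} below, every $\theta\in\Omega$ has $f_x(\theta)=F(W_1x)$, where $\|W_1\|_F\le K$, $F(0)=0$, and $F$ is $3RK^{L-1}$-Lipschitz. Keeping the top $q$ singular values changes $W_1$ by at most $K/\sqrt q$ in operator norm. So for some $q=q(B,L,\eps)$, the function $f_x(\theta)$ is uniformly within $\eps/8$ of $\tilde F(\Pi x)$, where $\Pi\in\R^{q\times d}$ has $\|\Pi\|\le1$ and $\tilde F$ is a $3RK^L$-Lipschitz function on $\R^q$ vanishing at zero. Discretizing $\Pi$ and $\tilde F$ gives a uniform $\eps/4$-net of the networks in $\Omega$, with log-cardinality at most $C'(B,L,\eps)\,d$. Since $g$ lies in $[0,1]$ and is $1$-Lipschitz in $f$, Hoeffding's inequality over the net finishes the proof.
\end{proof}
The constant $C$ given by this argument is exponential in $R^{O(1)}$.

Finally, the leaky ReLU can be handled by evaluating each gradient at slightly perturbed weights.

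\begin{theorem}[Leaky ReLU]\label{thm:leaky}
Let $\sigma(z)=\max(\alpha z,z)$ with $\alpha\in(0,1]$, and let Assumption~\ref{ass:B} hold with $H$ omitted. Take any $0<\rho\le\eps Q^{-4}B_X^{-1}$, redefine $R:=Q^6\eps^{-2}\rho^{-1}$, and let $m\ge R^2$. Let $\omega,\omega_0,\omega_1,\dots\in\R^p$ have independent $N(0,\rho^2/m)$ entries, and replace $\nabla\hat\calL_t(\theta^{(t)})$ in \eqref{eq:sgd} by $\nabla\hat\calL_t(\theta^{(t)}+\omega_t)$. Then Theorem~\ref{thm:sgd} holds with \eqref{eq:comp} restricted to $k=1$ and with $\E_\omega\calE(\theta+\omega)$ in place of $\calE(\theta)$. In particular, Corollaries~\ref{cor:hard} and~\ref{cor:anti} hold for the network $\theta^{(t^*)}+\omega_{t^*}$.
\end{theorem}

The proof is in Appendix~\ref{app:leaky}.

\subsection{Comparisons with Related Work}

The bound \eqref{eq:binary} has the form obtained by \citet{frei2021width}, with $\alpha^{-L}$ in place of $\alpha^{-1}$. Their theorem, like the noiseless result of \citet{brutzkus2018}, concerns one hidden layer, a frozen output layer and two classes. Ours allows any depth and any number of classes, trains every layer, and also competes with probes of learned features. On the other hand, their theorem needs no minimum width, penalty or injected noise, and its iteration count does not depend on the width. For one hidden layer and two classes it remains the better result.

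The closest result for deep networks is that of \citet{tikhomirov2026}, who shows that plain SGD on deep leaky ReLU networks classifies a well-separated mixture of two Gaussians. The widths and sample sizes there are far smaller than ours. The labels are not corrupted, and the proof keeps the parameters in a ball of small constant radius, where the backpropagated signal stays correlated with a product of the initial weights. Our matrix $P_1$ below plays a similar role. We allow arbitrary labels and a ball of any radius. Such a ball contains points at which the backpropagated signal is zero, so we use the whole Jacobian and second-order information.

Compared with \citet{yun2019}, Theorem~\ref{thm:landscape} needs no skip connections and no rank conditions at the point in question, and it gives a quantitative eigenvalue bound. Their conclusion compares loss values, while ours compares classification error with margins.

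\section{Proof of the Main Results}

Changing the first layer along a direction $\zeta$ changes the last hidden layer along $J(x)\zeta$, where $J(x)$ is a product of weight matrices and diagonal matrices of activation derivatives. For any particular $\zeta$, training may make this vector useless. However, weights that have moved a bounded Frobenius distance can spoil only a small share of the $m$ available directions. We will show that, on average over $\zeta$, the network transmits a perturbation with positive gain, \emph{whatever the activation patterns are}. By perturbing the output layer so that it reads this signal, we obtain the effect of a skip connection at second order. The Perceptron argument of \citet{brutzkus2018} and \citet{frei2021width} can then be applied to the Hessian.

For $1\le k\le L$ and diagonal matrices $D_k,\dots,D_L$, define
\[
J_k:=D_LW_LD_{L-1}\cdots W_{k+1}D_k,\qquad P_k:=\tau^{-(L-k)}G_L\cdots G_{k+1},
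\]
so that $J_L=D_L$ and $P_L=I$. The next lemma is the main ingredient. Its conclusion defines the event in Theorem~\ref{thm:sgd}.

\begin{lemma}\label{lem:trace}
Let $m\ge Q$. With probability at least $1-Le^{-m/2}$, we have $\|G_l\|\le3$ for all $l$, and
\[
\bigg|\frac1m\tr(P_k^\top J_k)-\prod_{l=k}^L\frac{\tr D_l}m\bigg|\le\frac{Q^2}{\sqrt m}
\]
simultaneously for all $k$, all $\theta\in\Omega$ and all diagonal $D_k,\dots,D_L$ with entries in $[0,1]$.
\end{lemma}

The proof is in Appendix~\ref{app:trace}. For the activation patterns at a random initialization, identities of this kind express asymptotic freeness \citep{pennington2017,yang2020}. They hold for all patterns at once because a fixed deviation of the normalized trace has probability $e^{-\Theta(m^2)}$ or less, while there are only $2^{Lm}$ extreme patterns.

From now on we work on this event. Since $|\sigma(z)|\le|z|$ and $\E\|Wx\|^2\le B^2\|W\|_F^2$ for every matrix $W$, all $\theta\in\Omega$ and $\|V\|_F\le1$ satisfy
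\begin{equation}\label{eq:norms}
\begin{gathered}
\|W_1\|_F\le3B,\qquad \|W_l\|\le6B\le K,\qquad \|A\|_F\le3R,\qquad \|P_k\|\le K^L,\\
\E\|h_l\|^2\le K^{2l+2}\quad(l\ge1),\qquad \E\|Vh_{k-1}\|^2\le K^{2k}.
\end{gathered}
\end{equation}
Fix $\theta\in\Omega$, $k$ and $V$. For an input $x$, take $D_l=\diag(\sigma'(\sqrt m\,z_l))$, so that $J_k=\partial h_L/\partial z_k$, and let
\[
u:=Vh_{k-1},\qquad r:=-\nabla_f\ell(f_x(\theta),y),\qquad s:=\tfrac1m\tr(P_k^\top J_k),\qquad \Gamma:=\E\big[s\ip ru\big].
\]
Both losses satisfy $\|r\|\le2$ and $0\preceq\nabla_f^2\ell\preceq I$. As $Q^2/\sqrt m\le Q^{-4}\le\alpha^L/2$, Lemma~\ref{lem:trace} gives
\begin{equation}\label{eq:gain}
\alpha^L/2\le s\le2\qquad\text{for every }x.
\end{equation}
Thus $\Gamma$ is a positively weighted correlation between the residual of the network and the classifier $V$. We first show that the Hessian detects it.

\begin{lemma}\label{lem:hess}
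Let $b>0$ and let $Z\in\R^{m\times c}$ have independent $N(0,1/m)$ entries. Let $\delta\in\R^p$ be the direction with blocks $\delta W_k=ZV$ and $\delta A=b\,(P_kZ)^\top$, and all other blocks zero. Then $\E_Z\|\delta W_k\|_F^2\le1$, $\E_Z\|\delta A\|_F^2\le b^2Q$, and
\[
\E_Z\big[\delta^\top\nabla^2\calL(\theta)\,\delta\big]\le-2b\Gamma+\frac{2b^2Q^2}m+2RQ .
\]
\end{lemma}
\begin{proof}
The first two claims follow from $\E_Z\|ZV\|_F^2=\|V\|_F^2$ and $\E_Z\|P_kZ\|_F^2\le c\|P_k\|^2\le Q$. Let dots denote derivatives along $\delta$. Differentiation under the expectation is justified by Lemma~\ref{lem:smooth} below, and gives
\[
\delta^\top\nabla^2\calL(\theta)\,\delta\le\E\|\dot f\|^2-\E\ip r{\ddot f}.
\]
Since $\dot h_L=J_kZu$,
\[
\dot f=bZ^\top P_k^\top h_L+AJ_kZu,\qquad \ddot f=2b\,Z^\top P_k^\top J_kZu+A\ddot h_L .
\]
Given $x$, the vector $Zu$ has law $N(0,\|u\|^2I/m)$. By \eqref{eq:norms} and $m\ge R^2$,
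\begin{equation}\label{eq:first}
\E\,\E_Z\|\dot f\|^2\le\frac2m\,\E\Big[b^2c\|P_k^\top h_L\|^2+\|AJ_k\|_F^2\|u\|^2\Big]\le\frac{2b^2Q^2+18R^2K^{2L}}m\le\frac{2b^2Q^2}m+RQ .
\end{equation}
Next, $\E_Z[Z^\top P_k^\top J_kZ]=sI_c$. So the first part of $\ddot f$ contributes exactly $-2b\Gamma$.

It remains to bound the contribution of $A\ddot h_L$. Put $q_l:=\sqrt m\,\sigma''(\sqrt m\,z_l)\odot\dot z_l\odot\dot z_l$. Then $\ddot h_k=q_k$, and $\ddot h_l=D_lW_l\ddot h_{l-1}+q_l$ for $l>k$. The vector $\dot z_l$ is the image of $Zu$ under a matrix that does not depend on $Z$ and has norm at most $K^{l-k}$. Hence each of its coordinates has second moment at most $K^{2(l-k)}\|u\|^2/m$, and
\[
\|\E_Zq_l\|\le HK^{2(l-k)}\|u\|^2 .
\]
Note that the width has cancelled. Using $\E\|u\|^2\le K^{2k}$, we obtain
\[
\big|\E\ip r{A\,\E_Z\ddot h_L}\big|\le6RH\sum_{l=k}^LK^{L-l}K^{2l}\le12RBK^{2L}\le RQ .
\]
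Adding the three contributions proves the lemma.
\end{proof}

The term $2RQ$ is large, but the coefficient of $b^2$ is tiny, because a random readout is nearly orthogonal to the current features. For a suitable large $b$, the linear term therefore dominates unless $\Gamma$ is small. We next show that a small $\Gamma$ forces a small error.

\begin{lemma}\label{lem:perceptron}
If a random variable $s\in[\alpha^L/2,2]$ satisfies $\E[s\ip ru]\le2\eps/Q$, then \eqref{eq:comp} holds for $\mu=\mar(u,y)$ and every $\gamma>0$.
\end{lemma}
\begin{proof}
For $c=1$ we have $r=gy$, so $\ip ru=g\mu$. For $c\ge2$, let $\pi_i$ be the softmax probabilities. Then $\ip ru=\sum_{i\ne y}\pi_i(u_y-u_i)\ge g\mu$. Since $0\le g\le1$, in both cases
\[
s\ip ru\ge\tfrac12\alpha^L\gamma\,g\,\ind(\mu\ge\gamma)-2\mu_- .
\]
Taking expectations,
\[
\calE(\theta)\le\P(\mu<\gamma)+\E[g\ind(\mu\ge\gamma)]\le\P(\mu<\gamma)+\frac{4}{\alpha^L\gamma}\Big(\E\mu_-+\frac\eps Q\Big).
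\]
The claim follows because $8\alpha^{-L}\le Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:landscape}]
The first inequality holds because $\Psi$ is convex. For the second, suppose that $\theta\in\Omega$ and $\nabla^2(\calL+\Psi)(\theta)\succeq-R^{-2}I$. We show that $\theta$ is $\eps$-competitive.

On $\{\|w\|\le2a\}$, the Hessian of $w\mapsto\psi(\|w\|/a)$ has norm at most $(8\cdot3^3+48\cdot3^2\cdot4)/a^2\le2000/a^2$. So $\nabla^2\Psi(\theta)$ is block diagonal, with norm at most $500Q$ on $W_k$ and at most $2000Q/R^2$ on $A$. For any $k$, $V$ and $b$, Lemma~\ref{lem:hess} gives
\begin{align}
0&\le\E_Z\big[\delta^\top\big(\nabla^2\calL+\nabla^2\Psi+R^{-2}I\big)\delta\big]\nonumber\\
&\le-2b\Gamma+b^2\Big(\frac{2Q^2}m+\frac{Q(2000Q+1)}{R^2}\Big)+2RQ+500Q+1\nonumber\\
&\le-2b\Gamma+\frac{b^2Q^3}{3R^2}+3RQ .\label{eq:quadratic}
\end{align}
The last step uses $m\ge R^2$ and $R\ge Q\ge14^4$. Choosing $b=3R^{3/2}/Q$ yields $\Gamma\le Q^2/\sqrt R=\eps/Q$. Now apply \eqref{eq:gain} and Lemma~\ref{lem:perceptron}.
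\end{proof}

It remains to show that SGD stays in $\Omega$ and spends little time at points of negative curvature. We use two lemmas, both proved in Appendix~\ref{app:sgd}. The first follows the approach of \citet{ge2015}.

\begin{lemma}\label{lem:escape}
Let $M$ exceed a sufficiently large absolute constant. Let $F:\R^p\to[0,M]$ have an $M$-Lipschitz Hessian with $\|\nabla^2F\|\le M$. Suppose $\theta_{t+1}=\theta_t-\eta(\nabla F(\theta_t)+\xi_t)$, where, conditionally on the past,
\[
\E_t\xi_t=0,\qquad \E_t\|\xi_t\|^4\le M^2,\qquad \E_t\xi_t\xi_t^\top\succeq I/M .
\]
If $\eta\le M^{-40}$ and $T=\lfloor\eta^{-2}M^{-4}\rfloor$, then
\[
\P\Big(\max_{t\le T}F(\theta_t)>F(\theta_0)+1\Big)\le\frac1M,\qquad \frac1T\sum_{t<T}\P\Big(\lambda_{\min}(\nabla^2F(\theta_t))<-\frac1M\Big)\le\frac1M .
\]
\end{lemma}

\begin{lemma}\label{lem:smooth}
For $j=1,2,3$, the $j$-th derivative of $\theta\mapsto\ell(f_x(\theta),y)$ has norm at most $m^{O(1)}(1+\|x\|)^j$ on $\Omega$. Moreover, $\calL$ is $C^3$ and may be differentiated three times under the expectation.
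\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Let $\Phi:=\calL+\Psi$. Since $\ell(f,y)\le B+2\|f\|$, we have $\Phi(\theta^{(0)})\le B+2BK^{L+1}\le Q$. Since $\psi(2)=81>3$, the set $\{\Phi\le3Q\}$ lies in the interior of $\Omega$.

Let $\chi$ be a $C^3$ function that is the identity on $[0,2Q]$ and constant on $[3Q,\infty)$, with $0\le\chi'\le1$ and with $\chi'',\chi'''$ bounded by absolute constants. Put $F:=\chi\circ\Phi$. Using the same samples and noise as in \eqref{eq:sgd}, define $\theta_0=\theta^{(0)}$ and
\[
\theta_{t+1}=\theta_t-\eta\Big(\chi'(\Phi(\theta_t))\big(\nabla\hat\calL_t+\nabla\Psi\big)(\theta_t)+\zeta_t\Big).
\]
The expression in large parentheses has conditional mean $\nabla F(\theta_t)$ and conditional covariance at least $\nu^2I/p$. Outside $\{\Phi\le3Q\}$, the function $F$ is constant and $\chi'(\Phi)=0$. On that set Lemma~\ref{lem:smooth} applies, and the first three derivatives of $\Psi$ are $O(LQ)$. As $L,c,Q,R^2,\eps^{-1}\le m$, the hypotheses of Lemma~\ref{lem:escape} hold for some $M=(mdB_X/\nu)^{O(1)}$ with $M\ge\max(R^2,2/\eps)$.

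Thus, with probability at least $1-\eps$, we have both $F(\theta_t)\le Q+1$ for all $t\le T$ and $\nabla^2F(\theta_{t^*})\succeq-R^{-2}I$. The first property gives $\Phi(\theta_t)<2Q$. It follows that $\theta_t\in\Omega$, that $F=\Phi$ near $\theta_t$, and, by induction, that $\theta_t=\theta^{(t)}$ for all $t\le T$. The second property and Theorem~\ref{thm:landscape} now show that $\theta^{(t^*)}$ is $\eps$-competitive.
\end{proof}

\section{Discussion}

We have shown that wide leaky networks of any depth compete with linear classifiers under adversarial label noise, even when all of their features are free to change. The property that survives training is a positive average gain through the layers. It does not depend on the activation patterns, and it turns any large advantage of a linear classifier into negative curvature.

Several questions remain. Our bounds on the width and the error are exponential in the depth, and the number of iterations is a polynomial of high degree in the width. Reducing the dependence on $\alpha^{-L}$, or allowing $\alpha=0$, would require information about how many neurons are active along the actual trajectory. We do not know whether the penalty can be removed, or whether a fully random initialization can replace the injected noise. Finally, it would be interesting to combine the guarantee for probes with an analysis of what the lower layers learn, so as to compete with nonlinear concept classes.

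\appendix

\section{Proof of Lemma~\ref{lem:trace}}\label{app:trace}

We use two standard Gaussian estimates. First, $\P(\|G_l\|>3)\le e^{-m/2}$ \citep[Theorem II.13]{davidson2001}. Second, for a standard Gaussian vector $\xi$, a symmetric matrix $S$ and $a>0$,
\begin{equation}\label{eq:chaos}
\P\big(|\xi^\top S\xi-\tr S|>2\|S\|_F\sqrt a+2\|S\|a\big)\le2e^{-a}.
\end{equation}
This follows by diagonalizing $S$ and using $\log\E e^{\lambda(\xi_1^2-1)}\le\lambda^2/(1-2|\lambda|)$ for $|\lambda|<1/2$; see \citet[Section 2.4 and Example 2.12]{boucheron2013}.

The lemma is trivial for $L=1$, so let $L\ge2$. We begin with $\theta=\theta^{(0)}$. The quantity inside the absolute value is affine in each diagonal entry separately. It therefore suffices to consider the at most $2^{Lm}$ patterns with entries in $\{0,1\}$. Fix such a pattern and an index $k$, and define
\[
X_k:=D_k,\qquad X_l:=\tau^{-1}D_lW_l^{(0)}X_{l-1}G_l^\top\quad(k<l\le L).
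\]
Then $X_L=J_kP_k^\top$. Fix $l>k$, write $X=X_{l-1}$, and condition on $G_2,\dots,G_{l-1}$, which determine $X$. We have
\[
\tr X_l=\tr(D_lG_lXG_l^\top)+\tau^{-1}\tr(D_l\bar W_lXG_l^\top).
\]
The first term is a quadratic form in the $m^2$ entries of $\sqrt m\,G_l$, with matrix $S=\frac1{2m}D_l\otimes(X+X^\top)$. This matrix satisfies
\[
\tr S=\frac{\tr D_l}m\tr X,\qquad \|S\|_F\le\|X\|,\qquad \|S\|\le\|X\|/m .
\]
The second term is a centered Gaussian with standard deviation $\tau^{-1}\|D_l\bar W_lX\|_F/\sqrt m\le B^2\|X\|$. Apply \eqref{eq:chaos} and the Gaussian tail bound with $a=2Lm$. Except with probability $4e^{-2Lm}$,
\begin{equation}\label{eq:peel}
\Big|\tr X_l-\frac{\tr D_l}m\tr X_{l-1}\Big|\le\big(2\sqrt{2Lm}+4L+2B^2\sqrt{Lm}\big)\|X_{l-1}\|\le LK^2\sqrt m\,\|X_{l-1}\| .
\end{equation}
By a union bound, \eqref{eq:peel} holds for all patterns and all $k<l$, and $\|G_l\|\le3$ for all $l$, except with probability
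\[
4L^22^{Lm}e^{-2Lm}+(L-1)e^{-m/2}\le Le^{-m/2}.
\]
On this event $\|X_l\|\le12B^2\|X_{l-1}\|\le K^2\|X_{l-1}\|$, so $\|X_{l-1}\|\le K^{2L-4}$. Iterating \eqref{eq:peel} and using $0\le\tr D_l\le m$, we get
\[
\bigg|\frac1m\tr X_L-\prod_{l=k}^L\frac{\tr D_l}m\bigg|\le\frac{L^2K^{2L-2}}{\sqrt m}\le\frac{Q^2}{2\sqrt m}.
\]

Now let $\theta\in\Omega$, and keep the matrices $D_l$ fixed. Replacing the $W_l^{(0)}$ by the $W_l$ one at a time changes $J_k$ by at most $2BLK^{L-2}\le LK^{L-1}$ in Frobenius norm. Since $\|P_k\|_F\le\sqrt m\,K^L$, the normalized trace changes by at most $LK^{2L-1}/\sqrt m\le Q^2/(2\sqrt m)$. \qed

\section{Proofs of Lemmas~\ref{lem:escape} and~\ref{lem:smooth}}\label{app:sgd}

\begin{proof}[Proof of Lemma~\ref{lem:escape}]
Write $\nabla_t:=\nabla F(\theta_t)$. Smoothness and $\eta M\le1/2$ give
\begin{equation}\label{eq:descent}
F(\theta_{t+1})\le F(\theta_t)-\frac\eta2\|\nabla_t\|^2-\eta\ip{\nabla_t}{\xi_t}+M\eta^2\|\xi_t\|^2 .
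\end{equation}
Since $\E_t\|\xi_t\|^2\le M$, summing over $t<2T$ yields
\begin{equation}\label{eq:budget}
\eta\sum_{t<2T}\E\|\nabla_t\|^2\le2(M+2TM^2\eta^2)\le3M .
\end{equation}
By \eqref{eq:descent}, Doob's $L^2$ inequality and \eqref{eq:budget},
\[
\E\max_{t\le T}\big(F(\theta_t)-F(\theta_0)\big)\le2\sqrt{3\eta M^2}+M^{-2}\le1/M .
\]
Markov's inequality proves the first assertion.

For the second, let $N:=\lceil M^2/\eta\rceil$, so that $\eta N\le2M^2$ and $N\le T$. Call $t$ \emph{bad} if $\lambda_{\min}(\nabla^2F(\theta_t))<-1/M$. We claim that whenever $t$ is bad,
\begin{equation}\label{eq:cost}
\sum_{i<N}\E_t\|\nabla_{t+i}\|^2\ge M^{10}.
\end{equation}
Suppose not. Then for every $i\le N$,
\begin{equation}\label{eq:stay}
\E_t\|\theta_{t+i}-\theta_t\|^2\le2\eta^2NM^{10}+2\eta^2NM\le M^{13}\eta .
\end{equation}
Let $v$ be a unit eigenvector of $\nabla^2F(\theta_t)$ with eigenvalue $-\kappa$, where $1/M<\kappa\le M$. Put $q:=1+\eta\kappa$ and $u_i:=\ip v{\theta_{t+i}-\theta_t}$. By Taylor's theorem and \eqref{eq:stay}, $\ip v{\nabla_{t+i}}=\ip v{\nabla_t}-\kappa u_i+E_i$ with $\E_t|E_i|\le M^{14}\eta$. Hence
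\[
u_{i+1}=qu_i-\eta\big(\ip v{\nabla_t}+\ip v{\xi_{t+i}}+E_i\big).
\]
Unrolling this recursion gives
\[
-q^{-N}u_N=a+Y+\eta\sum_{i<N}q^{-i-1}E_i,\qquad Y:=\eta\sum_{i<N}q^{-i-1}\ip v{\xi_{t+i}},
\]
where $a$ is determined at time $t$. Since $q^{-N}\le e^{-M/2}$ and $\eta\sum_iq^{-i-1}\le1/\kappa\le M$,
\begin{equation}\label{eq:upper}
\E_t|a+Y|\le e^{-M/2}M^7\sqrt\eta+M^{15}\eta\le2M^{-5}\sqrt\eta .
\end{equation}
We now bound the same quantity from below. Let
\[
w:=\eta^2\sum_{i<N}q^{-2i-2}=\eta^2\,\frac{1-q^{-2N}}{q^2-1}\ge\frac\eta{6M}.
\]
As $Y$ is a sum of martingale differences, $\E_tY^2\ge w/M$. The inequalities of Burkholder and Minkowski give $\E_tY^4\le Cw^2M^2$ for an absolute constant $C$. By H\"older's inequality,
\[
\E_t|Y|\ge\frac{(\E_tY^2)^{3/2}}{(\E_tY^4)^{1/2}}\ge\frac{M^{-3}\sqrt\eta}{\sqrt{6C}} .
\]
Also $|a|\le\E_t|a+Y|$ because $\E_tY=0$, and so $\E_t|Y|\le2\E_t|a+Y|$. For large $M$ this contradicts \eqref{eq:upper}, which proves \eqref{eq:cost}.

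Finally, sum \eqref{eq:cost} over $t<T$. Each gradient is counted at most $N$ times, so \eqref{eq:budget} gives
\[
\frac1T\sum_{t<T}\P(t\text{ is bad})\le\frac{3MN}{\eta M^{10}T}\le\frac{6}{M^7\eta^2T}\le\frac{12}{M^3}\le\frac1M.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Let $\partial$ denote differentiation along a unit vector $\delta$. Put $S:=B\sqrt m$ and $\beta_l:=(10K)^l(1+\|x\|)$. Clearly $\|h_l\|\le\beta_l$. We show by induction on $l$ that $\|\partial^jh_l\|\le S^{j-1}\beta_l^j$ for $j=1,2,3$. The case $l=0$ is trivial. From $\partial^jz_l=W_l\,\partial^jh_{l-1}+j\,\delta W_l\,\partial^{j-1}h_{l-1}$ we get
\[
\|\partial^jz_l\|\le(K+3)S^{j-1}\beta_{l-1}^j\le S^{j-1}(2K\beta_{l-1})^j .
\]
For $i\le3$, the $i$-th derivative of $z\mapsto m^{-1/2}\sigma(\sqrt m\,z)$ is at most $S^{i-1}$ in absolute value. The chain rule writes $\partial^jh_l$ as a sum of at most five entrywise products, each of norm at most $S^{j-1}(2K\beta_{l-1})^j$. This completes the induction.

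It follows that $\|\partial^jf_x\|\le(3R+3)S^{j-1}\beta_L^j$. The first three derivatives of $\ell$ in $f$ are bounded by absolute constants, and $R$, $S$ and $(10K)^L$ are at most $m$. The chain rule and polarization give the stated bound. The same argument applies on any bounded set with other constants, so the last assertion follows by dominated convergence.
\end{proof}

\section{Proof of Theorem~\ref{thm:leaky}}\label{app:leaky}

We repeat the proof for the Gaussian smoothing $\calL_\rho(\theta):=\E_\omega\calL(\theta+\omega)$, a standard device in nonsmooth optimization \citep{nesterov2017}. Lemma~\ref{lem:trace} does not involve the activation, so it still applies. Fix $\theta\in\Omega$, $k=1$ and $V$. The quantities $h_l,D_l,J_1,r,s$ now refer to the network $\theta+\omega$, and $\E$ includes the average over $\omega$. For $x\ne0$ all preactivations are almost surely nonzero, and $x=0$ contributes nothing to the derivatives below.

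\paragraph{Norm bounds.}
Denote the blocks of $\omega$ by $\omega^1,\dots,\omega^L,\omega^A$. By Gaussian concentration, $\|\omega^l\|$ has $L^4$ norm at most $3\rho$ for $l\ge2$, and $\|\omega^A\|_F$ has $L^4$ norm at most $1$. So $\|W_l\|+\|\omega^l\|$ and $\|A+\omega^A\|_F$ have $L^4$ norms at most $K$ and $3R$. Also $\E\|(W_1+\omega^1)x\|^2\le9B^4+\rho^2B_X^2\le K^4$. The blocks are independent of each other and of $x$, so expectations of products of these norms factor. Hence $\E\|h_L\|^2\le Q$, the estimate \eqref{eq:first}, and the bound $\calL_\rho(\theta^{(0)})\le Q$ remain valid.

\paragraph{The gain.}
Let $\bar s:=\prod_{l=1}^L\frac1m\tr D_l\in[\alpha^L,1]$. With the matrices $D_l$ held fixed, removing $\omega^2,\dots,\omega^L$ from the weights one at a time changes $s$ by at most $K^L\cdot3\rho LK^{L-2}\le\rho Q^2$ in $L^2$. Lemma~\ref{lem:trace} applies to what remains, and $m^{-1/2}\le\rho$. Therefore $(\E(s-\bar s)^2)^{1/2}\le2\rho Q^2$, and
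\begin{equation}\label{eq:sbar}
\E[\bar s\ip ru]\le\Gamma+4K\rho Q^2\le\Gamma+\eps/Q .
\end{equation}

\paragraph{The Hessian.}
Split the direction of Lemma~\ref{lem:hess} as $\delta=\delta_A+\delta_W$, and let $\dot f_A,\dot f_W$ be the corresponding parts of $\dot f$. The derivative of the sample loss along $\delta_A$ is $-\ip r{\delta A\,h_L}$. It is locally Lipschitz in the parameters with polynomial growth, so it can be differentiated once more under the Gaussian expectation. This gives
\[
\delta_A^\top\nabla^2\calL_\rho\,(\delta_A+2\delta_W)\le\E\Big[2\|\dot f_A\|^2+\|\dot f_W\|^2-2\ip r{\delta A\,J_1Zu}\Big].
\]
As in Lemma~\ref{lem:hess}, the average of the right side over $Z$ is at most $-2b\Gamma+2b^2Q^2/m+RQ$. For the remaining block, Gaussian integration by parts gives
\[
\E_Z\big[\delta_W^\top\nabla^2\calL_\rho\,\delta_W\big]
=\frac m{\rho^2}\,\E\,\E_Z\big[\ip{\nabla_{W_1}\ell}{ZV}\ip{\omega^1}{ZV}\big]
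=\frac1{\rho^2}\,\E\ip{(\nabla_{W_1}\ell)V^\top}{\omega^1V^\top}.
\]
Here $(\nabla_{W_1}\ell)V^\top=-J_1^\top(A+\omega^A)^\top ru^\top$. Its Frobenius norm has $L^2$ norm at most $6RK^L\le RQ$, while $\E\|\omega^1V^\top\|_F^2\le\rho^2$. So this block contributes at most $RQ/\rho$.

Suppose now that $\nabla^2(\calL_\rho+\Psi)(\theta)\succeq-R^{-2}I$. Then \eqref{eq:quadratic} holds with last term $3RQ/\rho$, and optimizing over $b$ gives $\Gamma\le Q^2/\sqrt{R\rho}=\eps/Q$. By \eqref{eq:sbar}, the proof of Lemma~\ref{lem:perceptron} applies to $\bar s$, with expectations taken also over $\omega$. It yields \eqref{eq:comp} for $k=1$ with $\E_\omega\calE(\theta+\omega)$ on the left.

\paragraph{The algorithm.}
Differentiating the Gaussian density shows that for $j\le3$, the $j$-th derivative of $\calL_\rho$ on $\Omega$ has norm $O\big((\sqrt m/\rho)^j(\E\ell^2)^{1/2}\big)$. This is $m^{O(1)}$ because $1/\rho\le m$. The vector $\nabla\hat\calL_t(\theta+\omega_t)$ has mean $\nabla\calL_\rho(\theta)$, and by the norm bounds its fourth moment on $\Omega$ is $(mB_X)^{O(1)}$. The proof of Theorem~\ref{thm:sgd} now applies with $\Phi=\calL_\rho+\Psi$. The last sentence of the theorem follows because $\omega_{t^*}$ is independent of $\theta^{(t^*)}$. \qed

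\end{document}
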